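\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{Annealed belief propagation for matching and vertex cover:
a short proof by complementary slackness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lelarge showed that loopy annealing belief propagation (LABP) converges on
every finite graph and that, at zero temperature, it yields a maximum
fractional matching, a minimum half-integral vertex cover and, on bipartite
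graphs, a minimum vertex cover. We give a short proof that treats the matching
and the cover together. It rests on one inequality: a message sent by a vertex
is at most one plus the total received by any of its neighbors. Complementary
slackness then certifies both solutions, with no use of the Bethe entropy or of
extremal fixed points at zero temperature. We also correct the original claim
that the optimum is attained once the parameter $z$ exceeds $\eu^{|E|}$. It is
attained only in the limit, but beyond this same threshold the optimal value is
recovered exactly by rounding.
\end{abstract}

\section{Introduction}

Belief propagation (BP) estimates the marginals of a graphical model by passing
messages along its edges. It is exact on trees. When there are cycles, both the
convergence of the messages and the meaning of their limit have to be
established model by model.

For matchings, the first results concerned the max-product form of BP, which
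finds the optimum when the linear programming (LP) relaxation has a unique
solution and this solution is integral \cite{bss,bbcz,smw}. Unweighted graphs
often fail this condition. Lelarge \cite{lel} removed it by running the
sum-product form at activity $z$ and letting $z\to\infty$. His main theorem
says that this algorithm, LABP, converges on every graph and solves the
fractional matching problem. He also proved that the set of diverging messages
encodes a solution of the dual problem, fractional vertex cover.

The proof in \cite{lel} has two separate parts. For the matching, the BP fixed
point is shown to be a stationary point of the Bethe free entropy, which is
concave by a theorem of Vontobel \cite{von}. This variational route from BP to
LP also appears in \cite{wym,gsc}, and the later paper \cite{lel2} builds on
the same description of the fixed point. For the cover, the recursion is
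extended to messages in $[0,\infty]$, the limit is identified as its smallest
fixed point, and this is compared with other fixed points through a summation
lemma and a second monotone iteration. Bipartite graphs need a further exchange
argument. We know of no shorter treatment of these results.

Here we let the matching and the cover certify each other. Let $a_v$ be one
plus the sum of the messages entering $v$, and let $b_u$ be the largest message
leaving $u$. For the edge weights $x_e$ computed by BP, the update rule gives
on every edge $uv$
\[
\frac{z}{a_u}\le b_u\le a_v,\qquad x_{uv}\le \frac{b_u}{a_v},\qquad
\sum_{e\ni v}x_e=1-\frac1{a_v}.
\]
Give a vertex $v$ weight $1/2$ if $a_v\to\infty$, and another $1/2$ if $b_v$
stays bounded. By these relations the weights form a fractional cover, an edge
covered with excess has $x_e\to0$, and a vertex of positive weight becomes
saturated. These are the complementary slackness conditions, so both solutions
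are optimal.

The new step is the inequality $b_u\le a_v$ and its use as a certificate. The
other ingredients are known. The formula for $\sum_{e\ni v}x_e$ and the
monotonicity of the messages in $z$ are in \cite{lel}, as is the comparison of
even and odd iterates, which follows Salez \cite{sal}. We finish that
comparison by the standard device of looking at a largest ratio; see
\cite{bgknt,wl} for related contraction arguments. All of this is proved again
below. Dual solutions have been read off other iterations as well, namely a
bargaining dynamics close to max-product \cite{bbckm} and diverging Sinkhorn
scalings \cite{fsg,hhs}. Finally, to see that the edge weights settle on a
single optimum when there are several, we use the Tarski--Seidenberg theorem,
in the manner of Bewley and Kohlberg \cite{bk}. It plays no part in the proof
of optimality.

Section~\ref{sec:gen} states the results for general graphs and
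Section~\ref{sec:bip} those for bipartite graphs. Section~\ref{sec:pos} gives
an error bound at finite $z$. Section~\ref{sec:conc} concludes, and
Appendix~\ref{sec:proofs} contains the proofs.

\section{Results}

\subsection{Fractional matchings and vertex covers}\label{sec:gen}

Let $G=(V,E)$ be a finite graph with $E\ne\emptyset$. We write $\partial v$ for
the neighbors of $v$, and also for the edges at $v$. Isolated vertices carry no
message and affect neither optimization problem, so we assume that there are
none.\footnote{If they are kept, $F_v$ in (\ref{eq:F}) must be set to $0$ on
them.}

A fractional matching is a vector $\bx\in[0,1]^E$ with
$\sum_{e\in\partial v}x_e\le1$ for all $v$. A fractional vertex cover is a
vector $\by\in[0,1]^V$ with $y_u+y_v\ge1$ for all $uv\in E$; it is
half-integral if $2\by$ is integral. The size $|\bx|$ or $|\by|$ is the sum of
the coordinates. Let $\nu^*(G)$ be the largest size of a fractional matching
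and $\tau^*(G)$ the smallest size of a fractional vertex cover. Restricting to
integral vectors gives the matching number $\nu(G)$ and the vertex cover number
$\tau(G)$.

For $z>0$, LABP keeps one message on each orientation of each edge. It starts
from $\bmm^0=0$ and iterates
\begin{equation}\label{eq:rec}
m^{t+1}_{u\to v}=\frac{z}{1+\sum_{w\in\partial u\setminus v}m^t_{w\to u}},
\end{equation}
empty sums being zero. The main theorem is the following.

\begin{theorem}\label{th:main}
For every $z>0$, the messages $\bmm^t$ converge to a limit $\bY(z)$, and
\begin{equation}\label{eq:x}
x_{uv}(z)=\frac{Y_{u\to v}(z)Y_{v\to u}(z)}{z+Y_{u\to v}(z)Y_{v\to u}(z)}
\in(0,1)
\end{equation}
defines a fractional matching $\bx(z)$. As $z\to\infty$, $\bx(z)$ converges to
a maximum fractional matching $\bx^*$, and $|\bx^*|=\nu^*(G)=\tau^*(G)$.
\end{theorem}

This is Theorem~1 of \cite{lel} in the limit form announced in the introduction
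of that paper and taken as the goal of its proof. The printed statement says
instead that $\bx(z)=\bx^*$ for $z>\eu^{|E|}$, which is false.

\begin{example}
On a triangle, every message is the positive root of $Y(1+Y)=z$. Hence
$x_e(z)=\frac12-\frac1{2\sqrt{1+4z}}$, and $|\bx(z)|<3/2=\nu^*(G)$ for all $z$.
\end{example}

Theorem~\ref{th:finite} below shows that the equality fails on every graph, and
says what does hold for $z>\eu^{|E|}$.

We turn to the cover. For $\{0,1\}$-valued messages $\bI$, define $\Pcal(\bI)$
by
\[
\Pcal_{u\to v}(\bI)=\ind\big(I_{w\to u}=0\text{ for all }
w\in\partial u\setminus v\big).
\]
Let $A(\bI)$ be the set of vertices that receive at least one $1$, and $B(\bI)$
the set of vertices that send only $0$'s. The function $F_v$ of \cite{lel} is
\begin{equation}\label{eq:F}
\begin{split}
F_v(\bI)&=\min\Big(1,\sum_{u\in\partial v}I_{u\to v}\Big)
+\max\Big(0,1-\sum_{u\in\partial v}I_{v\to u}\Big)\\
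&=\ind(v\in A(\bI))+\ind(v\in B(\bI)).
\end{split}
\end{equation}
Our argument also gives the next two statements, which are Theorem~2 and
Proposition~1 of \cite{lel}.

\begin{theorem}\label{th:cover}
If $\bI=\Pcal(\Pcal(\bI))$, then $(F_v(\bI)/2)_{v\in V}$ is a fractional vertex
cover. The smallest size of a cover of this form is $\nu^*(G)$.
\end{theorem}

\begin{proposition}\label{prop:half}
Set $I^Y_{u\to v}=1$ if $Y_{u\to v}(z)\to\infty$ as $z\to\infty$, and
$I^Y_{u\to v}=0$ otherwise. Then $(F_v(\bI^Y)/2)_{v\in V}$ is a half-integral
vertex cover of size $\tau^*(G)=\nu^*(G)$. Its support is a vertex cover of
size at most $2\tau(G)$.
\end{proposition}

\begin{example}
On a path with three vertices, the leaves send $z$ and the center sends
$z/(1+z)$. Both $A(\bI^Y)$ and $B(\bI^Y)$ consist of the center, and the cover
is $(0,1,0)$.
\end{example}

\subsection{Bipartite graphs}\label{sec:bip}

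Suppose that $G$ is bipartite, with sides $U$ and $W$. K\H{o}nig's theorem
$\nu(G)=\tau(G)$ \cite[Theorem 16.2]{sch} and the chain
$\nu\le\nu^*=\tau^*\le\tau$ turn Theorem~\ref{th:main} into the following.

\begin{corollary}
If $G$ is bipartite, then $|\bx(z)|\to\nu(G)=\tau(G)$ as $z\to\infty$.
\end{corollary}

An optimal integral cover can also be read from the messages
\cite[Proposition~2]{lel}. Put
\[
V(\bI)=\big(U\cap A(\bI)\big)\cup
\Big\{w\in W:\sum_{v\in\partial w}\Pcal_{v\to w}(\bI)\ge2\Big\}.
\]

\begin{proposition}\label{prop:bip}
If $G$ is bipartite, then $V(\bI^Y)$ is a minimum vertex cover.
\end{proposition}

\subsection{A result at positive temperature}\label{sec:pos}

The graph is again arbitrary. The next theorem is not needed for the results
above. Its purpose is to give a correct statement at the threshold
$z>\eu^{|E|}$ of \cite{lel}.

\begin{theorem}\label{th:finite}
For every $z>1$,
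\[
0<\nu^*(G)-|\bx(z)|\le\frac{|E|}{2\ln z}.
\]
For $z>\eu^{|E|}$ we therefore have
$\nu^*(G)=\tau^*(G)=\frac12\big\lceil\,2|\bx(z)|\,\big\rceil$.
\end{theorem}

An error of order $|E|/\ln z$ also comes out of the entropy argument of
\cite{lel}, and is known for the exact monomer-dimer model \cite{bls}. The
constant $1/2$ is what makes the rounding exact at the stated threshold.

\section{Conclusion}\label{sec:conc}

The optimality of LABP follows from weak duality and the local relations of
Lemma~\ref{lem:local} below. A single application of complementary slackness
gives the fractional matching and the half-integral cover, and the bipartite
cover follows by splitting the latter in two. The concavity of the Bethe
entropy and the loop series of \cite{lel} are separate results, which we
neither use nor reprove.

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Convergence of the messages}

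\begin{proposition}\label{prop:conv}
The iterates $\bmm^t$ converge to a positive vector $\bY(z)$, which is the only
non-negative fixed point of (\ref{eq:rec}). Each coordinate of $\bY(z)$ is
non-decreasing in $z$.
\end{proposition}

\begin{proof}
The update reverses the coordinatewise order and $\bmm^0=0$. So the even
iterates increase to a limit $\bmm^-$, the odd ones decrease to a limit
$\bmm^+\ge\bmm^-$, and every non-negative fixed point lies between the two. The
update exchanges $\bmm^-$ and $\bmm^+$, so both are positive. Let $\lambda$ be
the largest of the ratios $m^+_{u\to v}/m^-_{u\to v}$. If $\lambda>1$, every
ratio satisfies
\[
\frac{m^+_{u\to v}}{m^-_{u\to v}}
=\frac{1+\sum_{w\in\partial u\setminus v}m^+_{w\to u}}
{1+\sum_{w\in\partial u\setminus v}m^-_{w\to u}}<\lambda,
\]
which is absurd. Hence $\bmm^-=\bmm^+$.

By induction on $t$, $\bmm^t$ is non-decreasing in $z$ and $\bmm^t/z$ is
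non-increasing, since $m^{t+1}_{u\to v}=(1/z+\sum_w m^t_{w\to u}/z)^{-1}$ and
$m^{t+1}_{u\to v}/z=(1+\sum_w m^t_{w\to u})^{-1}$.
\end{proof}

From now on we usually omit the argument $z$. Define
\[
a_v=1+\sum_{u\in\partial v}Y_{u\to v},\qquad
b_v=\max_{u\in\partial v}Y_{v\to u}.
\]
The fixed point equation then reads
\begin{equation}\label{eq:fp}
z/Y_{v\to u}=a_v-Y_{u\to v}.
\end{equation}

\begin{lemma}\label{lem:local}
For every ordered pair of neighbors $u,v$:
\begin{itemize}
\item[(i)] $x_{uv}=Y_{u\to v}/a_v\le b_u/a_v$;
\item[(ii)] $\sum_{e\in\partial v}x_e=1-1/a_v$, so $\bx(z)$ is a fractional
matching;
\item[(iii)] $a_v\ge z/b_v$ and $a_v\ge b_u$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide the numerator and denominator of (\ref{eq:x}) by $Y_{v\to u}$ and use
(\ref{eq:fp}). This gives (i), and summing over $u$ gives (ii). By
(\ref{eq:fp}) again, $a_v\ge z/Y_{v\to u}\ge z/b_v$. For
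$w\in\partial u\setminus v$, the message $Y_{v\to u}$ occurs in the denominator
of $Y_{u\to w}$, so $Y_{u\to w}\le z/Y_{v\to u}\le a_v$. As also
$Y_{u\to v}\le a_v$, we get $b_u\le a_v$.
\end{proof}

\subsection{The zero temperature limit}

For all $\xi\in\R^E$ and $\by\in\R^V$ we have the identity
\begin{equation}\label{eq:gap}
|\by|-|\xi|=\sum_{v\in V}y_v\Big(1-\sum_{e\in\partial v}\xi_e\Big)
+\sum_{uv\in E}\xi_{uv}(y_u+y_v-1).
\end{equation}
In particular $\nu^*(G)\le\tau^*(G)$. By Proposition~\ref{prop:conv}, each
message either tends to infinity or stays bounded as $z\to\infty$. Hence
\[
A:=A(\bI^Y)=\{v: a_v\to\infty\},\qquad
B:=B(\bI^Y)=\{v: b_v\text{ is bounded}\},
\]
and $a_v$ is bounded for $v\notin A$. The next proposition is the core of the
paper.

\begin{proposition}\label{prop:key}
The vector $y_v=\frac12\big(\ind(v\in A)+\ind(v\in B)\big)$ is a fractional
vertex cover, and $\lim_{z\to\infty}|\bx(z)|=\nu^*(G)=\tau^*(G)=|\by|$.
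\end{proposition}

\begin{proof}
Since $b_u\le a_v$, every ordered pair of neighbors $u,v$ satisfies
\begin{equation}\label{eq:cov}
\ind(u\in B)+\ind(v\in A)\ge1.
\end{equation}
Averaging over the two orders gives $y_u+y_v\ge1$. By (\ref{eq:gap}) and
Lemma~\ref{lem:local}(ii),
\begin{equation}\label{eq:gapz}
|\by|-|\bx(z)|=\sum_{v\in V}\frac{y_v}{a_v}+\sum_{uv\in E}x_{uv}(y_u+y_v-1).
\end{equation}
Each term on the right tends to $0$:
\begin{itemize}
\item If $y_v>0$, then $a_v\to\infty$. This is the definition when $v\in A$,
and follows from $a_v\ge z/b_v$ when $v\in B$.
\item If $y_u+y_v>1$, then (\ref{eq:cov}) is strict for one of the two orders,
say $u\in B$ and $v\in A$. Then $x_{uv}\le b_u/a_v\to0$.
\end{itemize}
Since $|\bx(z)|\le\nu^*(G)\le\tau^*(G)\le|\by|$, the result follows.
\end{proof}

\subsection{Proofs of the results of Sections \ref{sec:gen} and \ref{sec:bip}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
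By Proposition~\ref{prop:conv}, Lemma~\ref{lem:local} and
Proposition~\ref{prop:key}, the messages converge, $\bx(z)$ is a fractional
matching, and every accumulation point of $\bx(z)$ as $z\to\infty$ is a
fractional matching of size $\nu^*(G)=\tau^*(G)$.

It remains to see that there is only one accumulation point. By the
Tarski--Seidenberg theorem \cite[Chapter~2]{bcr}, if a subset of $\R^n$ is
defined by finitely many polynomial equations and inequalities, its projection
on one coordinate is a finite union of points and intervals. Now $\bY(z)$ is
the only non-negative solution of the polynomial equations
$Y_{v\to u}(a_v-Y_{u\to v})=z$. So $\{z>0:x_e(z)>c\}$ is such a projection, for
every edge $e$ and real $c$. Thus either $x_e(z)>c$ for all large $z$, or
$x_e(z)\le c$ for all large $z$. This forces $\liminf x_e(z)=\limsup x_e(z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
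By (\ref{eq:F}), the vector in question is the cover $\by$ of
Proposition~\ref{prop:key}. Its support meets every edge and has at most
$2|\by|=2\tau^*(G)\le2\tau(G)$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
Let $\bJ=\Pcal(\bI)$, suppose $\bI=\Pcal(\bJ)$, and let $u,v$ be neighbors with
$v\notin A(\bI)$. Then $I_{u\to v}=0$ and $J_{v\to u}=1$, and the latter gives
$I_{u\to w}=0$ for all $w\in\partial u\setminus v$. So $u\in B(\bI)$. Thus
(\ref{eq:cov}) holds for $A(\bI)$ and $B(\bI)$, and $(F_v(\bI)/2)_{v\in V}$ is a
fractional vertex cover.

By Proposition~\ref{prop:half}, it now suffices to check that
$\bI^Y=\Pcal(\Pcal(\bI^Y))$. Two steps of the recursion give
\[
\frac1{Y_{u\to v}}=\frac1z+\sum_{w\in\partial u\setminus v}
\frac1{1+\sum_{r\in\partial w\setminus u}Y_{r\to w}}.
\]
The term indexed by $w$ tends to $0$ exactly when $\Pcal_{w\to u}(\bI^Y)=0$. So
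$Y_{u\to v}\to\infty$ exactly when $\Pcal_{u\to v}(\Pcal(\bI^Y))=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bip}]
By (\ref{eq:cov}), both $(U\cap A)\cup(W\cap B)$ and $(U\cap B)\cup(W\cap A)$
are vertex covers. Their sizes add up to $|A|+|B|=2\tau^*(G)\le2\tau(G)$, so
both are minimum. For any $\bJ$, a vertex sends only $0$'s in $\Pcal(\bJ)$
exactly when it receives at least two $1$'s in $\bJ$. Taking
$\bJ=\Pcal(\bI^Y)$, for which $\Pcal(\bJ)=\bI^Y$, shows that the first cover is
$V(\bI^Y)$.
\end{proof}

\subsection{Positive temperature}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
The first sum in (\ref{eq:gapz}) is positive, which gives the lower bound. The
rounding formula follows from the two bounds because $2\nu^*(G)=|A|+|B|$ is an
integer.

For the upper bound, put $c_u=\ln(za_u/b_u)$ and $c_{u\to v}=\ln(a_v/b_u)$.
These numbers are non-negative, since $b_u\le z$ and $b_u\le a_v$, and they
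satisfy $c_u+c_v=2\ln z+c_{u\to v}+c_{v\to u}$. Apply (\ref{eq:gap}) to the
vector $(c_u/(2\ln z))_{u\in V}$ and a fractional matching $\xi$. This gives
$\sum_u c_u-2|\xi|\ln z=\sum_u H_u(\xi)$, where
\[
H_u(\xi)=\Big(1-\sum_{v\in\partial u}\xi_{uv}\Big)c_u
+\sum_{v\in\partial u}\xi_{uv}\,c_{u\to v}.
\]
Subtracting the cases $\xi=\bx(z)$ and $\xi=\bx^*$, we get
\[
2\big(\nu^*(G)-|\bx(z)|\big)\ln z=\sum_{u\in V}\Delta_u,\qquad
\Delta_u=H_u(\bx(z))-H_u(\bx^*).
\]
It suffices to show that $\Delta_u\le d/2$ when $u$ has degree $d$.

Both $H_u(\bx(z))$ and $H_u(\bx^*)$ are convex combinations of the same $d+1$
non-negative numbers, and $H_u(\bx^*)$ is at least the smallest of them. So
$\Delta_u$ is at most what remains of
\[
H_u(\bx(z))=\frac{c_u}{a_u}+\sum_{v\in\partial u}x_{uv}\,c_{u\to v}
\]
after the term containing that smallest number is deleted. By
Lemma~\ref{lem:local} and the inequality $\ln r\le r/\eu$,
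\[
\frac{c_u}{a_u}\le\frac{2\ln a_u}{a_u}\le\frac2\eu,\qquad
x_{uv}\,c_{u\to v}\le x_{uv}\ln\frac1{x_{uv}}\le\frac1\eu .
\]
If the term $c_u/a_u$ is deleted, then $\Delta_u\le d/\eu<d/2$. Suppose instead
that an edge term is deleted.
\begin{itemize}
\item If $d\ge3$, then $\Delta_u\le(d+1)/\eu<d/2$, as $\eu>8/3$.
\item If $d=1$, then $b_u=z$, so $\Delta_u\le(\ln a_u)/a_u\le1/\eu<1/2$.
\item If $d=2$, let $uv$ be the remaining edge and $p=x_{uv}$. By
(\ref{eq:fp}) and Lemma~\ref{lem:local}(i),
$z/b_u\le z/Y_{u\to v}=a_u(1-p)$. Hence
\[
\frac{c_u}{a_u}\le\frac{2\ln\big(a_u\sqrt{1-p}\big)}{a_u}
\le\frac{2\sqrt{1-p}}{\eu}\le\frac{2-p}{\eu}.
\]
Adding the edge term $p\ln(1/p)$, we obtain
\[
\Delta_u\le\frac2\eu+p\ln\frac{\eu^{-1/\eu}}{p}
\le\frac2\eu+\eu^{-1-1/\eu}<0.736+0.255<1.\qedhere
\]
\end{itemize}
\end{proof}

\end{document}
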